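# The Price of Non-Adaptive Guessing through Harmonic Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

A solver that guesses by trial & error can either follow a list or draw every guess afresh from one fixed distribution. Giannoulis, Pantis and Tzamos showed that, for *Min-Sum Set Cover* with $n$ choices, the second option loses at most a factor $H_n=1+\frac12+\dots+\frac1n$. Their proof builds a square-root policy from the law of the cover time and then applies the Cauchy–Schwarz inequality. We prove the same theorem, with the same constant, by sampling the $k$-th entry of the list with probability $1/(kH_n)$, a distribution known from the theory of guessing. The only estimate needed is that a sum of nonnegative numbers is at least one of its terms. The resulting bound holds for each set of valid choices separately.

## 1 Introduction

A model with access to a verifier can solve a combinatorial problem by sampling guesses until one succeeds. Independent sampling needs no record of past attempts, but it may repeat a guess that has already failed. How much time do these repetitions waste?

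The question has a long history when exactly one choice is valid. If choice $i$ is the valid one with probability $q_i$, the best independent sampler uses weights proportional to $\sqrt{q_i}$ and makes $(\sum_i\sqrt{q_i})^2$ guesses on average (see [SHB+19, Lemma 2] and its references). Arıkan [Ari96] showed that no list beats this quantity by more than a factor $1+\ln n$.

Closer to our setting, Giannoulis, Pantis and Tzamos [GPT25] train Transformers to guess Sudoku moves, where a whole set of moves may be valid. The main theorem proved in their paper (Theorem E.2) bounds the loss by $H_n$ for an arbitrary distribution over such sets. Their argument, the only proof of this statement that we know of, has four steps:

1. Introduce the probability $q_k$ that the list first succeeds at position $k$.
2. Sample position $k$ with probability proportional to $\sqrt{q_k}$.
3. Keep only the first valid choice of each set, and group the sets by that choice to bound the cost by $(\sum_k\sqrt{q_k})^2$.
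4. Compare this with $H_n\sum_k kq_k$ by Cauchy–Schwarz.

In this work, we show that keeping the first valid choice is enough by itself, once the sampling weights are changed.

## 2 Methodology

A list reaches its $k$-th entry after $k$ guesses. A sampler that gives this entry probability $p$ reaches it after $1/p$ guesses on average. To slow every entry down by the same factor $C$, we should take $p=1/(Ck)$. These probabilities add up to one exactly when $C=H_n$.

**Origin of the weights.** The distribution is not new. Sundaresan [Sun07, Definition 1 and Proposition 2] attaches it to a guessing order to construct code lengths, and records that the reciprocal probability of an element is $H_n$ times its rank. That identity is the singleton case of inequality (1) below. The passage from a set to its first valid choice comes from [GPT25]. What we add is the observation that these two ideas together give the whole theorem. We use neither paper as a black box.

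**Summary of our contributions.**

- **A direct proof.** We remove the law of the cover time, the square roots, the grouping of sets and the Cauchy–Schwarz inequality (Section 3).
- **A guarantee for every set.** Our policy depends only on the list and competes with it on each set. This gives bounds for other losses and for contextual policies with no further work (Section 4).

## 3 Non-adaptive guessing – the harmonic bound

### 3.1 Problem overview

The choices are $[n]=\{1,\dots,n\}$, and a hidden set $S\subseteq[n]$ of valid choices is drawn from a distribution $\mathcal D$. Each guess takes one unit of time, and the search stops at the first guess in $S$. A permutation $\tau$ of $[n]$ therefore takes time

$$T(\tau\mid S)=\min\{k:\tau_k\in S\}.$$

**Definition 3.1.** A *non-adaptive policy* is an element $\pi$ of the set $\Delta(n)$ of probability vectors on $[n]$. It draws its guesses independently from $\pi$, so its expected time on $S$ is the mean of a geometric distribution, $1/\sum_{i\in S}\pi_i$.

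We use the conventions $\min\emptyset=1/0=\infty$ and ignore sets of probability zero. If $\mathcal D$ gives positive probability to $\emptyset$, both sides of the theorem below are infinite, so we may assume that $S$ is nonempty.

### 3.2 Results

**Theorem 3.1** ([GPT25, Theorem E.2]). *Let $\mathcal D$ be a distribution over subsets of $[n]$, and let $\tau$ be a permutation of $[n]$. Then*

$$\min_{\pi\in\Delta(n)}\ \mathbb E_{S\sim\mathcal D}\left[\frac1{\sum_{i\in S}\pi_i}\right]\ \le\ H_n\cdot\mathbb E_{S\sim\mathcal D}\big[T(\tau\mid S)\big].$$

*Proof.* Set $\pi_{\tau_k}=1/(kH_n)$ for $k=1,\dots,n$. These numbers sum to one. If $T(\tau\mid S)=k$, then $\tau_k\in S$, so

$$\frac1{\sum_{i\in S}\pi_i}\ \le\ \frac1{\pi_{\tau_k}}\ =\ H_n\cdot T(\tau\mid S).\tag{1}$$

Take the expectation over $S\sim\mathcal D$. ∎

We call this $\pi$ the *harmonic policy* of $\tau$.

**Remark 3.1.** The factor $H_n$ is optimal for every $n$. The instance that shows this is the equality case of the Cauchy–Schwarz step in [GPT25]. Let $S=\{i\}$ with probability $1/(Zi^2)$, where $Z=\sum_{i=1}^n i^{-2}$. The identity permutation has expected time $H_n/Z$. A policy with a zero entry has infinite expected time. For any other $\pi\in\Delta(n)$, the AM–GM inequality gives

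$$\frac1{i^2\pi_i}+H_n^2\,\pi_i\ \ge\ \frac{2H_n}{i}.$$

Summing over $i$ yields $\sum_i 1/(i^2\pi_i)\ge H_n^2$. Hence every non-adaptive policy has expected time at least $H_n^2/Z$, which is $H_n$ times that of the identity permutation.

## 4 Beyond expected time – a guarantee for every set

Inequality (1) holds for all nonempty sets at once and does not involve $\mathcal D$. The square-root policy has no such guarantee.

**Example 4.1.** Let $n=2$ and $\tau=(1,2)$. Let $S=\{2\}$ with probability $\varepsilon\in(0,1)$, and $S=\{1\}$ otherwise. The square-root policy is optimal on average here, but on the set $\{2\}$ its expected time is $1+\sqrt{(1-\varepsilon)/\varepsilon}$, which is unbounded as $\varepsilon\to0$. The harmonic policy $(\frac23,\frac13)$ has expected time $3$ on this set for every $\varepsilon$.

**Other losses.** Any nondecreasing function can be applied to (1) before averaging. For instance, the experiments of [GPT25] minimize the logarithm of the expected number of guesses. For that loss, the harmonic policy satisfies

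$$\mathbb E_{S\sim\mathcal D}\left[\log\frac1{\sum_{i\in S}\pi_i}\right]\ \le\ \log H_n+\mathbb E_{S\sim\mathcal D}\big[\log T(\tau\mid S)\big].$$

**Contextual policies.** Suppose that the solver first sees a context $x$, such as a Sudoku board, drawn jointly with $S$. Let $\tau(x)$ be a permutation depending measurably on $x$, and let $\pi(x)$ be its harmonic policy. Averaging (1) over $(x,S)$ gives

$$\mathbb E_{(x,S)}\left[\frac1{\sum_{i\in S}\pi_i(x)}\right]\ \le\ H_n\cdot\mathbb E_{(x,S)}\big[T(\tau(x)\mid S)\big].$$

## 5 Summary, limitations and future work

We proved the harmonic bound of [GPT25] at full strength by exhibiting one policy and dropping all but one term of a sum. The factor $H_n$ is the normalizing constant of that policy.

The harmonic policy certifies the bound, but it need not be the best policy for a given $\mathcal D$. The contextual bound carries over to a restricted class of models when the class can represent $x\mapsto\pi(x)$, and it says nothing about whether training finds this map. Like the original theorem, our argument covers a single level of guessing. It would be interesting to find an equally direct comparison for the random walks on search trees proposed in [GPT25].

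## Appendix A: Related work

**Guessing.** The information-theoretic study of guessing a single hidden value goes back to [Mas94, Ari96]. Besides [Sun07], the fact that reciprocal ranks sum to $H_n$ is used in [KST+20], which derives bounds for ordered and independent guessing from one minimization problem. Merhav and Cohen [MC18] design independent samplers that do not depend on the source. They analyze these separately for each hidden string, as we do for each set, and obtain optimal exponential growth rates.

**Min-Sum Set Cover problem.** Feige, Lovász and Tetali [FLT04] show that the greedy permutation is a $4$-approximation to the best one, and that a $(4-\varepsilon)$-approximation is NP-hard for every $\varepsilon>0$. Their results concern finding a good permutation. Theorem 3.1 applies to any given permutation and does not rely on them.
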